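\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\NS}{\mathrm{NS}}

\begin{document}

\title{Exact channel simulation assisted by shared randomness: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cubitt, Leung, Matthews and Winter showed that exact simulation of a classical channel $\N$ with finite alphabets costs $\log\sigma$ bits of worst-case communication per use in the limit of many uses, where $\sigma=\sum_y\max_x\N(y|x)$. The rate is the same whether the parties share randomness, entanglement or arbitrary non-signalling correlations. A short, self-contained proof of this theorem is given. It consists of rejection sampling, a union bound, and the observation that one extra message repairs a sufficiently rare failure exactly. Universal channels, symmetrisation and rational approximation are not needed. The argument applies to a single use of the channel, and shows that $2\sigma\ln|X|+2$ messages suffice with shared randomness, where $X$ is the input alphabet. Direct derivations of the same authors' formulas for the one-shot simulation cost and the zero-error capacity under non-signalling assistance are also included.
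\end{abstract}

\section{Introduction}

A noisy channel can be imitated by a noiseless one, and the amount of communication this takes is one measure of its strength. If sender and receiver share randomness, and one either tolerates a vanishing error or counts only the expected message length, the optimal rate is the Shannon capacity \cite{BSST}; see \cite{Li} for a survey. The answer changes when the imitation must be exact and the message must have fixed length. Cubitt, Leung, Matthews and Winter \cite[Theorem~24]{CLMW} proved that for a channel $\N$ with finite alphabets the rate is then
\[
  \log\sum_y\max_x\N(y|x),
\]
and that no non-signalling correlation can lower it. This is the main theorem on simulation in \cite{CLMW}, and the purpose of the present paper is to prove it more simply.

The original proof has several stages. The non-signalling cost is computed by twirling. A family of ``universal'' channels is then simulated using a random hitting set and random permutations, with exactness following from symmetry. Channels with rational entries are embedded in universal ones by splitting their outputs. Finally, a general channel is written as a post-processing of a rational channel with extra outputs, and the denominator is sent to infinity.

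The natural alternative is rejection sampling \cite{vN}, which is standard for variable-length simulation \cite{HJMR} and for approximate simulation \cite{CRBT,OFB,LLY}. The obstacle is that the index of the accepted sample is unbounded. Truncating it, or discarding the shared random strings on which it can be large, in general distorts the channel. The usual exact correction \cite{KLE,YT} sends a long message with small probability, which a fixed-length protocol cannot do. Indeed, Li, Li and Yu \cite[Section~III-B]{LLY}, who obtain the rate above for approximate simulation in R\'enyi divergence of order $\infty$, refer to \cite{CLMW} for the exact case and ask whether such approximate codes can be made exact in a simple way.

We overcome the obstacle with one extra message. A channel prescribes the output distribution for each input separately, so the failures belonging to different inputs can be rearranged to occur on disjoint events. At most one input then needs special treatment at any time, and both parties know which one it is.

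The closest earlier idea comes from the $k$-median problem. Chrobak, Kenyon, Noga and Young \cite{CKNY} remove the small excess cost left by a rounding algorithm of Young \cite{Young00} by opening one more facility: serving the worst of $n$ customers perfectly multiplies the cost by at most $1-1/n$ (see the account in \cite[Section~6]{Young25}). Lemma~\ref{lem:repair} below is a randomised counterpart of that step and was suggested by it. Combined with a separating hyperplane argument, such rounding theorems would also give a one-shot bound of the same order as ours. The contribution here is a direct protocol, which needs neither cost functions nor duality. The proofs of our theorems rely on no cited result.

\section{Overview}

We follow the notation of \cite{CLMW}; an index is given in the appendix. All alphabets are finite and non-empty, $[k]=\{1,\dots,k\}$, ``$\log$'' has base $2$ and ``$\ln$'' has base $e$. A \emph{channel} $\N$ from $X$ to $Y$ is a conditional probability distribution $\N(y|x)$, and we put
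\[
  \sigma(\N):=\sum_{y\in Y}\max_{x\in X}\N(y|x)\ \geq 1 .
\]

A \emph{correlation} is a conditional distribution $P(s,t|a,b)$, in which Alice supplies $a$ and receives $s$, while Bob supplies $b$ and receives $t$. It must be \emph{non-signalling}: the marginal $P_A(s|a):=\sum_tP(s,t|a,b)$ does not depend on $b$, and $P_B(t|b):=\sum_sP(s,t|a,b)$ does not depend on $a$. The class of all correlations is $\NS$. Those obtainable by local operations on a shared random variable form the class $\SR$, and those obtainable by local measurements on a shared quantum state form the class $\SE$. Our only use of $\SE$ is through the inclusions $\SR\subseteq\SE\subseteq\NS$.

\begin{definition}
For $\Omega\in\{\SR,\SE,\NS\}$, the \emph{one-shot simulation cost} $k_0^\Omega(\N)$ is the least $k$ for which some correlation $P(z,y|x,\hat z)$ in $\Omega$, with $z,\hat z\in[k]$, satisfies
\begin{equation}\label{eq:sim}
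  \N(y|x)=\sum_{z\in[k]}P(z,y|x,z)\qquad\text{for all }x,y .
\end{equation}
The \emph{asymptotic cost} is $K_0^\Omega(\N):=\lim_{n\to\infty}\frac1n\log k_0^\Omega(\N^{\otimes n})$.
\end{definition}

In words, Alice turns her input $x$ into one of $k$ messages, and Bob turns the message into an output whose distribution is exactly $\N(\cdot|x)$. The existence of the limit will follow from the proof.

\subsection{Structure of the paper}

Section~\ref{sec:sim} contains the whole proof of the main result, Theorem~\ref{thm:main}. Section~\ref{sec:ns} is a supplement, deriving the two exact formulas of \cite{CLMW} for non-signalling assistance. We do not revisit the separating examples of that paper, such as the advantage of entanglement in zero-error coding first shown in \cite{CLMW10}.

\section{Exact simulation of noisy channels}\label{sec:sim}

\subsection{With non-signalling correlations}

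The lower bound is the easy half of \cite[Theorem~16]{CLMW}. The usual argument for shared randomness (e.g.\ \cite[Lemma~5]{LLY}) proves it, since that argument uses only Bob's marginal.

\begin{lemma}\label{lem:lower}
Every channel satisfies $k_0^\NS(\N)\geq\sigma(\N)$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:sim} gives $\N(y|x)\leq\sum_{z\in[k]}P_B(y|z)$. Maximising over $x$ and summing over $y$ gives $\sigma(\N)\leq k$.
\end{proof}

\subsection{With shared randomness}

\begin{definition}
A \emph{table} for $\N$ is a random function $F:X\to Y$ such that $\Pr(F(x)=y)=\N(y|x)$ for all $x$ and $y$.
\end{definition}

A table which never takes more than $k$ distinct values yields an exact simulation with $k$ messages. The parties share $F$, Alice sends the position of $F(x)$ in the set $F(X)$ under a fixed ordering of $Y$, and Bob outputs the element in that position. The next lemma shows that the table may be allowed to take too many values occasionally.

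\begin{lemma}[One extra message]\label{lem:repair}
Let $k\geq1$ be an integer. If $\N$ has a table $F$ with
\[
  \delta:=\Pr\bigl(|F(X)|>k\bigr)\leq\frac1{|X|},
\]
then $k_0^\SR(\N)\leq k+1$.
\end{lemma}

\begin{proof}
We may assume $\delta>0$. Then $|X|\geq2$, so $\delta<1$. Let $G$ be distributed as $F$ conditioned on $|F(X)|\leq k$, and let $B$ be distributed as $F$ conditioned on $|F(X)|>k$. Independently of these, let $x^*$ equal each element of $X$ with probability $\delta$, and a dummy symbol with the remaining probability $1-\delta|X|$. Define
\[
  F'(x):=\begin{cases}B(x)&\text{if }x=x^*,\\ G(x)&\text{otherwise.}\end{cases}
\]
Then $F'$ never takes more than $k+1$ values, and it is a table for $\N$ because
\[
  \Pr(F'(x)=y)=\delta\Pr(B(x)=y)+(1-\delta)\Pr(G(x)=y)=\Pr(F(x)=y). \qedhere
\]
\end{proof}

\subsection{Equality of the asymptotic costs}

It remains to find a table which usually takes few values. We run rejection sampling for all inputs on the same sequence of points, a coupling known as correlated sampling \cite{KT,Hol}.

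\begin{theorem}\label{thm:main}
For any channel $\N$ between finite alphabets $X$ and $Y$, with $\sigma=\sigma(\N)$,
\begin{equation}\label{eq:oneshot}
  \sigma\leq k_0^\NS(\N)\leq k_0^\SE(\N)\leq k_0^\SR(\N)\leq 2\sigma\ln|X|+2 .
\end{equation}
Consequently,
\[
  K_0^\SR(\N)=K_0^\SE(\N)=K_0^\NS(\N)=\log\sum_y\max_x\N(y|x).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lower} and the inclusions between the classes, only the last inequality of \eqref{eq:oneshot} needs proof. For each input $x$, the set
\[
  A_x:=\{(y,u): y\in Y,\ 0\leq u<\N(y|x)\}
\]
consists of intervals of total length $1$, and $A:=\bigcup_xA_x$ has total length $\sigma$. Draw independent uniform points $(y_1,u_1),(y_2,u_2),\dots$ from $A$, and set $F(x):=y_i$, where $(y_i,u_i)$ is the first point to land in $A_x$. This point exists almost surely and is uniform on $A_x$, so $F$ is a table for $\N$.

If $F$ takes more than $k$ values, then the first $k$ points all miss some $A_x$. For $k=\lfloor2\sigma\ln|X|\rfloor+1$, the union bound therefore gives
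\[
  \Pr\bigl(|F(X)|>k\bigr)\leq|X|\Bigl(1-\frac1\sigma\Bigr)^k\leq|X|\,e^{-k/\sigma}\leq\frac1{|X|}.
\]
Lemma~\ref{lem:repair} now proves \eqref{eq:oneshot}.

The channel $\N^{\otimes n}$ has $|X|^n$ inputs, and $\sigma(\N^{\otimes n})=\sigma^n$ because both the maximum and the sum factorise. So, for each of the three classes,
\[
  \sigma^n\leq k_0^\Omega(\N^{\otimes n})\leq(2n\ln|X|+2)\,\sigma^n .
\]
Take logarithms, divide by $n$ and let $n\to\infty$.
\end{proof}

The infinite sequence of points serves only to define a distribution. What the parties actually share is the table $F'$, a random element of the finite set $Y^X$.

\begin{remark}\label{rem:tight}
The factor $\ln|X|$ in \eqref{eq:oneshot} cannot be replaced by one of smaller order. Consider the channel which takes an $m$-element subset of $[2m]$ and outputs a uniformly random member of it. It has $\sigma=2$ and $|X|\leq4^m$, while $k_0^\SR=m+1$ by \cite[Proposition~19]{CLMW}.
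\end{remark}

\begin{remark}
The same argument turns approximate codes into exact ones, as asked in \cite{LLY}. Suppose that a protocol with shared randomness and $k$ messages produces a channel $\M$ with $\M\geq p\,\N$ entrywise, where $0<p\leq1$. Making all its random choices in advance gives a table for $\M$ with at most $k$ values. Draw independent copies $F_1,F_2,\dots$ of this table. For each $x$, accept $y=F_i(x)$ with probability $p\,\N(y|x)/\M(y|x)$, and let $F(x)$ be the first accepted value. Each trial succeeds with probability $p$, and $F$ is a table for $\N$. For $t=\lfloor(2/p)\ln|X|\rfloor+1$, it takes more than $kt$ values with probability at most $|X|(1-p)^t\leq1/|X|$. Lemma~\ref{lem:repair} then gives an exact protocol with $kt+1$ messages. For codes approximating $\N^{\otimes n}$ with $p$ bounded away from zero, $t=O(n)$ and the rate is unchanged.
\end{remark}

\section{Exact formulas for non-signalling assistance}\label{sec:ns}

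This section proves Theorems~16 and~7 of \cite{CLMW}. The correlations we use are of the symmetric form found there (see also \cite{Matthews}). The saving is a modest one: the converse bounds are read off from marginals, so there is no twirling and no transformation of linear programs.

One correlation serves for both results. Let $g\geq2$ be an integer and $p$ a probability distribution on a finite set. For each $b$ in another finite set, let $d_b$ be a function with $0\leq d_b\leq p$ and $\sum_sd_b(s)=1/g$. For $i,j\in[g]$ put
\begin{equation}\label{eq:box}
  P(s,j|i,b):=\begin{cases}d_b(s)&\text{if }j=i,\\[2pt] \dfrac{p(s)-d_b(s)}{g-1}&\text{if }j\neq i.\end{cases}
\end{equation}
The sum over $j$ is $p(s)$ and the sum over $s$ is $1/g$, whatever the inputs. Hence $P$ is non-signalling.

\subsection{One-shot simulation cost}

\begin{theorem}\label{thm:kns}
For any channel with finite alphabets, $k_0^\NS(\N)=\lceil\sigma(\N)\rceil$.
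\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lower} it suffices to simulate $\N$ with $g=\lceil\sigma(\N)\rceil$ messages. If $g=1$, all the distributions $\N(\cdot|x)$ coincide and Bob needs no information. Otherwise use \eqref{eq:box} with $p(y)=\max_x\N(y|x)/\sigma(\N)$ and $d_x(y)=\N(y|x)/g$, exchanging the roles of the parties. Alice supplies $x$ and sends her output $j$, and Bob supplies $i=j$. He obtains $y$ with probability $g\,d_x(y)=\N(y|x)$.
\end{proof}

\subsection{Zero-error capacity}

\begin{definition}
Let $c_0^\NS(\N)$ be the largest $g$ for which some correlation $P(x,\hat z|z,y)$, with $z,\hat z\in[g]$, satisfies
\begin{equation}\label{eq:code}
  \sum_{x,y}P(x,\hat z|z,y)\,\N(y|x)=\mathbf 1[\hat z=z]\qquad\text{for all }z,\hat z,
\end{equation}
and let $C_0^\NS(\N):=\lim_{n\to\infty}\frac1n\log c_0^\NS(\N^{\otimes n})$.

Write $e_y:=\{x:\N(y|x)>0\}$. A \emph{fractional packing} for $\N$ is a function $v:X\to[0,\infty)$ with $v(e_y):=\sum_{x\in e_y}v(x)\leq1$ for all $y$. The largest total weight of a fractional packing is denoted $\alpha^*(\N)$; it is at least $1$.
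\end{definition}

\begin{theorem}
For any channel with finite alphabets, $c_0^\NS(\N)=\lfloor\alpha^*(\N)\rfloor$ and $C_0^\NS(\N)=\log\alpha^*(\N)$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:code} holds, and put $v(x):=\sum_zP_A(x|z)$, which has total weight $g$. For $x\in e_y$, the terms $P(x,\hat z|z,y)$ with $\hat z\neq z$ vanish, so $P_A(x|z)=P(x,z|z,y)$. Therefore
\[
  v(e_y)=\sum_z\sum_{x\in e_y}P(x,z|z,y)\leq\sum_zP_B(z|y)=1,
\]
and $g\leq\alpha^*(\N)$.

Conversely, let $g=\lfloor\alpha^*(\N)\rfloor$. The case $g=1$ is trivial, so assume $g\geq2$. Normalising an optimal packing gives a distribution $p$ on $X$ with $p(e_y)\leq1/g$ for all $y$. Obtain $d_y$ from $p$ by scaling down the weights outside $e_y$ until the total is $1/g$. Whenever $\N(y|x)>0$, the correlation \eqref{eq:box} then has $P(x,\hat z|z,y)=p(x)\mathbf 1[\hat z=z]$, which gives \eqref{eq:code}.

The asymptotic formula follows from the well-known identity $\alpha^*(\N_1\otimes\N_2)=\alpha^*(\N_1)\alpha^*(\N_2)$, which we verify. A product of packings is a packing, and this gives ``$\geq$''. For ``$\leq$'', let $v$ be a packing for $\N_1\otimes\N_2$. For each output $y_1$ of $\N_1$, the function $x_2\mapsto\sum_{x_1\in e_{y_1}}v(x_1,x_2)$ is a packing for $\N_2$, so its weight is at most $\alpha^*(\N_2)$. Hence $x_1\mapsto\sum_{x_2}v(x_1,x_2)/\alpha^*(\N_2)$ is a packing for $\N_1$, and its weight is at most $\alpha^*(\N_1)$.
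\end{proof}

\section{Conclusion}

For a single use of any channel with finite alphabets, we have shown that
\[
  \lceil\sigma(\N)\rceil=k_0^\NS(\N)\leq k_0^\SE(\N)\leq k_0^\SR(\N)\leq2\sigma(\N)\ln|X|+2 .
\]
Thus, for $|X|\geq2$, non-signalling correlations save at most $\log\log|X|+O(1)$ bits over shared randomness, and the channels of Remark~\ref{rem:tight} attain this up to an additive constant. For $n$ uses of a fixed channel the saving is at most $\log n+O(1)$ bits, which accounts for the equality of rates discovered in \cite{CLMW}.

We have not tried to optimise the constants, and the argument does not determine where the entanglement-assisted cost lies between the other two.

\appendix[Notations]

\noindent $[k]$: the set $\{1,\dots,k\}$.

\noindent $\SR$, $\SE$, $\NS$: shared randomness, shared entanglement, non-signalling correlations.

\noindent $P_A$, $P_B$: Alice's and Bob's marginals of a correlation $P$.

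\noindent $\sigma(\N)$: the sum $\sum_y\max_x\N(y|x)$.

\noindent $F(X)$: the set of values taken by a table $F$.

\noindent $k_0^\Omega$, $K_0^\Omega$: exact simulation cost, in messages for one use and in bits per use for many.

\noindent $c_0^\NS$, $C_0^\NS$: zero-error capacity, in the same respective units.

\noindent $e_y$: the set of inputs which can produce the output $y$.

\noindent $\alpha^*(\N)$: the fractional packing number of $\N$.

\begin{thebibliography}{99}

\bibitem{BSST}
C.~H. Bennett, P.~W. Shor, J.~A. Smolin and A.~V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~2637--2655, 2002.

\bibitem{Li}
C.~T. Li, ``Channel simulation: Theory and applications to lossy compression and differential privacy,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~21, no.~6, pp.~847--1106, 2024.

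\bibitem{CLMW}
T.~S. Cubitt, D.~Leung, W.~Matthews and A.~Winter, ``Zero-error channel capacity and simulation assisted by non-local correlations,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~5509--5523, 2011; arXiv:1003.3195.

\bibitem{vN}
J.~von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol.~12, pp.~36--38, 1951.

\bibitem{HJMR}
P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~438--449, 2010.

\bibitem{CRBT}
M.~X. Cao, N.~Ramakrishnan, M.~Berta and M.~Tomamichel, ``Channel simulation: Finite blocklengths and broadcast channels,'' arXiv:2212.11666.

\bibitem{OFB}
A.~Oufkir, O.~Fawzi and M.~Berta, ``Optimality of meta-converse for channel simulation,'' arXiv:2410.08140.

\bibitem{LLY}
S.-B. Li, K.~Li and L.~Yu, ``Large deviation analysis for the reverse Shannon theorem,'' arXiv:2410.07984.

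\bibitem{KLE}
G.~R. Kumar, C.~T. Li and A.~El~Gamal, ``Exact common information,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\bibitem{YT}
L.~Yu and V.~Y.~F. Tan, ``Exact channel synthesis,'' arXiv:1810.13246.

\bibitem{CKNY}
M.~Chrobak, C.~Kenyon, J.~Noga and N.~E. Young, ``Incremental medians via online bidding,'' \emph{Algorithmica}, vol.~50, pp.~455--478, 2008.

\bibitem{Young00}
N.~E. Young, ``K-medians, facility location, and the Chernoff--Wald bound,'' in \emph{Proc. 11th ACM--SIAM Symp. Discrete Algorithms}, 2000, pp.~86--95.

\bibitem{Young25}
N.~E. Young, ``An improved approximation algorithm for $k$-Median,'' arXiv:2511.12230.

\bibitem{CLMW10}
T.~S. Cubitt, D.~Leung, W.~Matthews and A.~Winter, ``Improving zero-error classical communication with entanglement,'' \emph{Phys. Rev. Lett.}, vol.~104, 230503, 2010.

\bibitem{KT}
J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49, pp.~616--639, 2002.

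\bibitem{Hol}
T.~Holenstein, ``Parallel repetition: Simplification and the no-signaling case,'' \emph{Theory of Computing}, vol.~5, pp.~141--172, 2009.

\bibitem{Matthews}
W.~Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via non-signalling codes,'' arXiv:1109.5417.

\end{thebibliography}

\end{document}
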